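# Duality of Decomposition Bounds in Exponential Families: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exponential family on a finite set, decomposed into finitely many subproblems that cover all parameters and carry fixed non-negative weights. Werner showed that minimizing the resulting upper bound is strongly dual to a concave maximization over an outer bound of the mean polytope. We give one short proof of this theorem, its zero temperature version, and the optimality conditions of both. After centering the states, the bound is seen to attain its minimum. For positive weights, the means of the subproblems at a minimizer fit together into a dual optimum, and zero weights follow by a limit. No duality, minimax or conjugacy theorem is used.

## 1. Introduction

Wainwright, Jaakkola and Willsky [2, 3] bounded the partition function and the mode of a Markov random field by splitting its parameters among trees. Werner [1] carried this construction over to arbitrary finite exponential families and arbitrary subproblems. We take his main result to be the duality theorem [1, Theorem 1], together with its optimality conditions and zero temperature versions [1, Theorems 2–4]. This text proves all four from calculus and compactness.

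### 1.1. The exponential family

Let $I$ be a finite set and $Y\subset\mathbb R^I$ a non-empty finite set of column vectors. A row vector $\eta\in\mathbb R^I$ defines
$$
F(\eta)=\log\sum_{y\in Y}e^{\eta y},\qquad q(y\mid\eta)=e^{\eta y-F(\eta)},\qquad m(\eta)=\sum_{y\in Y}q(y\mid\eta)\,y .
$$
Put $F_\rho(\eta)=\rho F(\eta/\rho)$ for a temperature $\rho>0$, and $F_0(\eta)=\max_{y\in Y}\eta y$.

### 1.2. The decomposition bound

The subproblems are indexed by a non-empty finite set $S$. Subproblem $s$ has a weight $\rho^s\ge0$ and a set of coordinates $I_s$, where $\bigcup_s I_s=I$. Let $\Theta_s$ be the space of row vectors that vanish outside $I_s$.

Fix a matrix $A$ with $Ay=0$ for all $y\in Y$, and write $\eta\sim\eta'$ if $\eta-\eta'$ lies in the row space of $A$. For a given $\theta\in\mathbb R^I$, the *primal task* is to minimize
$$
U(\{\theta^s\})=\sum_s F_{\rho^s}(\theta^s)\qquad\text{subject to}\quad \theta^s\in\Theta_s,\quad \sum_s\theta^s\sim\theta . \tag{1}
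$$
Since the sets $I_s$ cover $I$, the feasible set is a non-empty affine space. In applications, $U$ bounds $F(\theta)$ when $\sum_s\rho^s\ge1$, and it bounds $F_0(\theta)$ when all weights vanish. We need neither condition.

### 1.3. Contributions

The earlier proofs known to us obtain equality of the optimal values from a general theorem.

- Werner [1] computes the dual function from the conjugacy of $F$ and negative entropy, and leaves the absence of a gap to convex duality. Zero temperature is treated separately, by linear programming duality and complementary slackness.
- Wainwright et al. [2] take both the existence of a minimizer and strong duality from nonlinear programming.
- Ping, Liu and Ihler [4], for a related bound, exchange a minimum and a maximum by convex–concave duality.

We replace these theorems by one estimate, inequality (7), which says that a vector with zero sum is controlled by its largest entry. It gives a minimizer at every temperature. For positive weights, the dual solution can then be written down, so no theorem on the existence of multipliers is needed.

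The ingredients are classical. Agreement of the subproblem means at an optimum appears in [1, 2]. The closest work is by Johnson, Malioutov and Willsky [5], who derive this agreement for graphical models by differentiation and let the temperature tend to zero. They appeal to strict convexity for the minimizer and to linear programming duality for the dual. Coercivity followed by differentiation is a standard way to fit interior moments (see [6, Proposition 19]), and log-sum-exp smoothing is a known route to Gordan's theorem [7, §2.2]. Our contribution is to note that centering makes the bound (1) coercive with no further hypothesis, and that this suffices for all four theorems.

In §5 we also shorten the proof of the descent theorem [1, Theorem 6].

## 2. Notation

As in [1], $\delta^s\bullet\mu$ is the vector $\mu$ with its coordinates outside $I_s$ set to zero. Thus $\eta\mu=\eta(\delta^s\bullet\mu)$ for $\eta\in\Theta_s$. The $i$-th unit row vector is $e_i$, and $\operatorname{conv}$ denotes the convex hull. We set
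$$
M_s=\{\mu\in\mathbb R^I\mid \delta^s\bullet\mu\in\delta^s\bullet\operatorname{conv}Y\},\qquad
M=\{\mu\mid A\mu=0\}\cap\bigcap_s M_s .
$$
The set $M$ contains $Y$. It is closed, and it is bounded because the sets $I_s$ cover $I$.

## 3. Properties of a single subproblem

### 3.1. Log-partition function

Comparing a sum with its largest term gives
$$
F_0\le F_\rho\le F_0+\rho\log|Y| . \tag{2}
$$
For $\rho>0$, the gradient of $F_\rho$ at $\eta$ is $m(\eta/\rho)\in\operatorname{conv}Y$. The function $F$, and hence $F_\rho$, lies above its tangents, because by concavity of the logarithm
$$
F(\eta')-F(\eta)=\log\sum_y q(y\mid\eta)\,e^{(\eta'-\eta)y}\ \ge\ (\eta'-\eta)\,m(\eta). \tag{3}
$$

### 3.2. Entropy

For $\mu\in M_s$, define
$$
H_s(\mu)=\inf_{\eta\in\Theta_s}\,[F(\eta)-\eta\mu]. \tag{4}
$$
Here $\eta\mu\le F_0(\eta)\le F(\eta)$, and $\eta=0$ is allowed. Therefore $0\le H_s\le\log|Y|$.

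We say that $\mu$ *matches* $\eta\in\Theta_s$ at temperature $\rho$ if

- $\rho>0$ and $\delta^s\bullet\mu=\delta^s\bullet m(\eta/\rho)$, or
- $\rho=0$ and $\delta^s\bullet\mu\in\delta^s\bullet\operatorname{argmax}_{\nu\in\operatorname{conv}Y}\eta\nu$.

In both cases $\mu\in M_s$.

**Lemma 1.** *Let $\rho\ge0$ and $g(\eta)=F_\rho(\eta)-\eta\mu$ for $\eta\in\Theta_s$. If $\mu\in M_s$, then $\inf g=\rho H_s(\mu)$, and $\eta$ attains the infimum exactly when $\mu$ matches $\eta$ at temperature $\rho$. If $\mu\notin M_s$, then $\inf g=-\infty$.*

*Proof.* Let $\mu\in M_s$. For $\rho>0$, the value of the infimum follows by rescaling $\eta$ in (4). Matching says that the gradient of $g$ on $\Theta_s$ vanishes. This is necessary for a minimum, and sufficient by (3).

For $\rho=0$, choose $\nu\in\operatorname{conv}Y$ with $\delta^s\bullet\nu=\delta^s\bullet\mu$. Then $g(\eta)=F_0(\eta)-\eta\nu\ge0=g(0)$, with equality exactly when $\nu$ maximizes $\eta$ over $\operatorname{conv}Y$.

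Let $\mu\notin M_s$. Take the point $z$ of $\delta^s\bullet\operatorname{conv}Y$ nearest to $\delta^s\bullet\mu$, and put $\eta=(\delta^s\bullet\mu-z)^\top\ne0$. Moving $z$ towards $\delta^s\bullet y$ cannot reduce the distance, so $\eta y\le\eta z<\eta\mu$ for all $y\in Y$. By (2), $g(t\eta)\to-\infty$ as $t\to\infty$. ∎

In [1, eq. (34)], the entropy of a subproblem is defined as $F(\eta)-\eta\mu$, where $\eta\in\Theta_s$ is matched by $\mu$ at temperature 1. Lemma 1 shows that (4) agrees with this formula wherever the formula applies.

## 4. Duality for the decomposition

The *dual task* is to maximize
$$
D(\mu)=\theta\mu+\sum_s\rho^sH_s(\mu)\qquad\text{subject to}\quad\mu\in M . \tag{5}
$$

**Theorem 1.** *In the setting of §1.1 and §1.2, with arbitrary weights $\rho^s\ge0$, the following hold.*

*(a) Task (5) is the Lagrange dual of task (1).*

*(b) Both optima are attained, and $\min U=\max D$.*

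*(c) Vectors $\theta^s\in\Theta_s$ and $\mu\in\mathbb R^I$ are optimal for (1) and (5) if and only if $\sum_s\theta^s\sim\theta$, $A\mu=0$, and $\mu$ matches each $\theta^s$ at temperature $\rho^s$.*

The proof occupies §4.1–§4.4.

### 4.1. The dual function and the gap

Write the constraint in (1) as $\sum_s\theta^s+\alpha A=\theta$, with $\alpha$ free. Its Lagrangian, with multiplier $\mu$, is
$$
\theta\mu-\alpha A\mu+\sum_s\,[F_{\rho^s}(\theta^s)-\theta^s\mu].
$$
By Lemma 1, the infimum over $\alpha$ and $\theta^s\in\Theta_s$ is $D(\mu)$ for $\mu\in M$, and $-\infty$ otherwise. This proves (a).

For feasible $\{\theta^s\}$ and $\mu\in M$ we have $\theta\mu=\sum_s\theta^s\mu$, so
$$
U(\{\theta^s\})-D(\mu)=\sum_s\,[F_{\rho^s}(\theta^s)-\theta^s\mu-\rho^sH_s(\mu)]\ \ge\ 0 . \tag{6}
$$
By Lemma 1, each bracket is non-negative and vanishes exactly when $\mu$ matches $\theta^s$. Hence (c) follows from (b), which we now prove.

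### 4.2. The least bound is attained

Let $c=|Y|^{-1}\sum_{y\in Y}y$. To a feasible collection assign the table
$$
u^s(y)=\theta^s(y-c),\qquad s\in S,\ y\in Y .
$$
These tables form an affine subspace of $\mathbb R^{S\times Y}$, and hence a closed set. Since $Ac=0$, we have $\sum_s\theta^sc=\theta c$. Therefore
$$
U-\theta c=\sum_s\rho^s\log\sum_y e^{u^s(y)/\rho^s},
$$
where a term with $\rho^s=0$ is read as $\max_y u^s(y)$. So $U$ is a continuous function of the table.

Each row $u^s$ sums to zero. Its largest entry $b$ is thus non-negative, and all its entries lie in $[-(|Y|-1)b,\ b]$. Consequently
$$
U-\theta c\ \ge\ \sum_s\max_y u^s(y)\ \ge\ \frac1{|Y|}\max_{s,y}|u^s(y)| . \tag{7}
$$
The sublevel sets of $U$ in the space of tables are therefore compact, and $U$ attains its minimum.

### 4.3. Non-zero temperature

Suppose all $\rho^s>0$. Take a minimizer $\{\theta^s\}$ and put $m^s=m(\theta^s/\rho^s)$. If $d^s\in\Theta_s$ and $\sum_s d^s\sim0$, then $\{\theta^s+td^s\}$ is feasible for every real $t$. Differentiating $U$ at $t=0$ gives
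$$
\sum_s d^sm^s=0 . \tag{8}
$$

For $r\neq s$ and $i\in I_r\cap I_s$, take $d^r=e_i$, $d^s=-e_i$, and all other vectors zero. Then (8) reads $m^r_i=m^s_i$. We may therefore define $\mu_i=m^s_i$, using any $s$ with $i\in I_s$. This vector $\mu$ matches every $\theta^s$.

Next, split any row $a$ of $A$ as $a=\sum_s d^s$ with $d^s\in\Theta_s$. Then (8) gives $a\mu=\sum_s d^sm^s=0$.

Thus $\mu\in M$ and the gap (6) is zero. This proves (b) for positive weights.

### 4.4. Zero temperature

Now let some or all weights be zero. Each $H_s$ is an infimum of affine functions, so $D$ is upper semicontinuous and attains its maximum on the compact set $M$.

Replace the zero weights by $\varepsilon>0$, and call the new objectives $U_\varepsilon$ and $D_\varepsilon$. By (2), §4.3 and $H_s\le\log|Y|$,
$$
\min U\ \le\ \min U_\varepsilon\ =\ \max D_\varepsilon\ \le\ \max D+\varepsilon\,|S|\log|Y| .
$$
Letting $\varepsilon\to0$ gives $\min U\le\max D$, and (6) gives the reverse inequality. Theorem 1 is proved. ∎

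### 4.5. Summary of the section

For positive weights, parts (a) and (b) are [1, Theorem 1], and part (c) is [1, Theorem 2]. By (c), the entropy formula of [1] applies at every dual optimum. So (b) and (c) also hold if (5) is restricted to the points where that formula applies.

For zero weights, parts (a) and (b) give [1, Theorem 3], and part (c) is [1, Theorem 4]. To see the linear programs, write (1) as minimizing $\sum_s h^s$ subject to $\theta^sy\le h^s$ and $\sum_s\theta^s+\alpha A=\theta$. The transposed program maximizes $\theta\mu$ subject to
$$
q^s\ge0,\qquad \sum_y q^s(y)=1,\qquad \delta^s\bullet\sum_y q^s(y)\,y=\delta^s\bullet\mu,\qquad A\mu=0,
$$
which is (5).

## 5. Coordinate descent

The non-zero temperature algorithm of [1] rests on the following statement. It is [1, Theorem 6] with the hypothesis exponentiated.

**Theorem 2.** *Fix $i\in I$ with $0\le y_i\le1$ for all $y\in Y$. If $\theta^s\in\mathbb R^I$ and $\xi^s\in\mathbb R$ satisfy $\sum_s m_i(\theta^s)\,e^{\xi^s}<\sum_s m_i(\theta^s)$, then*
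$$
\sum_sF(\theta^s+\xi^se_i)<\sum_sF(\theta^s).
$$

*Proof.* The function $t\mapsto F(\eta+(\log t)e_i)=\log\sum_y e^{\eta y}\,t^{y_i}$ is concave for $t>0$, being the logarithm of a positive concave function. Its tangent at $t=1$ has slope $m_i(\eta)$. Hence
$$
F(\eta+\xi e_i)-F(\eta)\le m_i(\eta)\,(e^\xi-1). \tag{9}
$$
Put $\eta=\theta^s$, $\xi=\xi^s$ and sum over $s$. ∎

Inequality (9) is the familiar bound behind iterative scaling (compare [8]), and concavity of $t^{y_i}$ is already used in [1]. The proof above is only a shorter arrangement of these ideas.

## 6. Conclusion

Every feasible splitting of $\theta$ has the same total value at the barycenter of $Y$. Measured from that point, no subproblem can give a state a very low value without giving another state a high one, so the least bound is attained. For positive weights, stationarity then forces the subproblems to agree on their common means, and these means solve the dual task. A limit extends the duality to zero weights.
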